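\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RL}{R_{\mathrm{L}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The best possible local linear rate of coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After it has identified the model of a composite problem, cyclic coordinate descent converges linearly, at a rate given by the spectral radius $\rho$ of the Jacobian of one epoch.
Much is known about how large $\rho$ can be, and little about how small.
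In this work, we determine its minimum.
If the support has $s\ge4$ elements and the normalized restricted Hessian has smallest eigenvalue $\mu$, then $\rho\ge(1-\mu)^2/(1+(s-2)\mu)$ for all step sizes $\gamma_j\le 1/L_j$.
An explicit Lasso attains this value for every $s$ and $\mu$.
On ill-conditioned problems, the largest possible asymptotic gain of the cyclic rule over uniform random selection is therefore a factor $s$, whereas the known comparison theorems give a factor $2$.
In addition, we find the best possible number of epochs for a given accuracy, up to universal constants, and we construct problems on which the cyclic rule is $s-1$ times faster than every sampling distribution.
\end{abstract}

\section{Introduction}

\subsection{Coordinate descent}
Coordinate descent (CD) is a standard solver for the Lasso and related estimators \citep{FHHT}. These are defined by problems of the form
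\begin{equation}\label{eq:pb}
x^\star\in\argmin_{x\in\bbR^p}\Big\{f(x)+\sum_{j=1}^pg_j(x_j)\Big\},
\end{equation}
where $f$ is smooth and all the functions are convex. An epoch of \textbf{cyclic} CD performs, for $j=1,\dots,p$ in turn, the update
\begin{equation}\label{eq:cd}
x_j\leftarrow\prox_{\gamma_jg_j}\big(x_j-\gamma_j\nabla_jf(x)\big).
\end{equation}
\textbf{Random} CD draws the indices independently instead \citep{Nesterov}.

The two rules are usually compared on a quadratic in $s$ variables whose Hessian has unit diagonal and a small least eigenvalue $\mu$. With uniform sampling, the expected error is multiplied by about $1-\mu$ every $s$ updates. The cyclic rule is then the Gauss--Seidel method, and what is known about its rate $\rho$ falls into two groups.
\begin{itemize}
\item \textbf{How slow it can be.} Guarantees were given by \citet{BT} and \citet{SY}, and recently, for the equivalent Kaczmarz method, by \citet{HH} and \citet{YD}. \citet{SY} showed that the cyclic rule can lose a factor of order $s^2$ to the random one, and no more.
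\item \textbf{How fast it can be.} For consistently ordered matrices, $\rho=(1-\mu)^2$ \citep{Young}. For irreducible matrices with nonpositive off-diagonal entries, $(1-\mu)^2\le\rho\le(1-\mu)/(1+\mu)$ (\citealp{GOPV}, building on \citealp{Varga}; see also \citealp{GOVW}). In both classes, the gain over random CD tends to $2$ as $\mu\to0$. For general matrices, the classical lower bound $\rho\ge|1-\omega|$ of \citet{Kahan} involves only the relaxation parameter $\omega$, and is void for Gauss--Seidel.
\end{itemize}
For Gibbs samplers on discrete spaces, a systematic scan can beat a random scan by a polynomial factor \citep{HDMR}, and polynomial comparisons hold in both directions \citep{GM}. For CD, we know of no sharp lower bound on $\rho$ in terms of $(s,\mu)$ that covers all positive definite Hessians, and of no example whose gain grows with $s$ in the limit $\mu\to0$.

\subsection{Local rates after model identification}
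\citet{KBGSV} extended to cyclic CD the local analysis of Forward-Backward by \citet{LFP}; see also \citet{Bilenne} for polyhedral constraints. Under the assumptions of Section~\ref{sec:ass}, they prove that a sequence of iterates converging to $x^\star$ eventually agrees with $x^\star$ outside a set $\cS$, the generalized support. The error is then $O(\nu^k)$ for every $\nu>\rho$, where $\rho<1$ is the spectral radius of the Jacobian of one epoch, restricted to $\cS$.

They compute $\rho$ on several datasets and find that it predicts the observed speed well. As the Jacobian is a nonsymmetric product of $|\cS|$ factors, their formula does not show which values $\rho$ can take. We ask how good a rate their theorem, or any refinement of it, can deliver for a given support size and curvature.

\subsection{Notation}
\paragraph{General notation.}
The vectors $e_j$ form the canonical basis, $\one$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. For $M\succ0$ we put $\|u\|_M^2=u^\top Mu$, and use the same symbol for the induced operator norm. The spectral radius of a matrix $B$ is $\rho(B)$.

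\paragraph{Majorization.}
For $\alpha,\beta\in\bbR^s$ sorted increasingly, $\alpha\prec\beta$ means that $\sum_{i\le m}\beta_i\le\sum_{i\le m}\alpha_i$ for all $m$, with equality for $m=s$. We use three classical facts \citep{MOA}. The diagonal of a Hermitian matrix is majorized by its spectrum. If $\alpha\prec\beta$ and $\phi$ is convex, then $\sum\phi(\alpha_i)\le\sum\phi(\beta_i)$. Moving two entries of $\beta$ apart, with their sum fixed, preserves $\alpha\prec\beta$.

\paragraph{Coordinate descent.}
Let $L_j$ be the Lipschitz constant of $\nabla_jf$ along $e_j$. As in \citet{KBGSV}, the steps satisfy $0<\gamma_j\le1/L_j$, and $\cS$ consists of the $j$ for which $\partial g_j(x_j^\star)$ is a singleton. We put $s=|\cS|$ and number the elements of $\cS$ from $1$ to $s$, in the order of the updates. The map $\psi$ is one epoch of \eqref{eq:cd}, and $J=\mathcal J\psi_{\cS,\cS}(x^\star)$ is its restricted Jacobian. We call $\rho=\rho(J)$ the \emph{local rate}.

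\subsection{Assumptions on the composite problem}\label{sec:ass}
We keep the framework of \citet{KBGSV}, at a given minimizer $x^\star$.
\begin{assumption}[Convexity and smoothness]\label{a1}
The function $f$ is convex, $\nabla f$ is Lipschitz, and each $g_j$ is convex, proper and lower semicontinuous.
\end{assumption}
\begin{assumption}[Non degeneracy]\label{a2}
For each $j$, $-\nabla_jf(x^\star)$ lies in the relative interior of $\partial g_j(x_j^\star)$.
\end{assumption}
\begin{assumption}[Local regularity]\label{a3}
The function $f$ is $\mathcal C^2$ near $x^\star$, and so is $g_j$ near $x_j^\star$ when $j\in\cS$.
\end{assumption}
\begin{assumption}[Restricted injectivity]\label{a4}
$\nabla^2_{\cS,\cS}f(x^\star)\succ0$.
\end{assumption}

\subsection{Contributions}
For \textbf{cyclic} proximal coordinate descent:
\begin{itemize}
\item We prove a lower bound on the local rate that depends only on the support size and the curvature (Theorem~\ref{th:lower}).
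\item We show that a Lasso attains it for all values of these parameters, and that with exact steps, equality forces a Jordan block of size $s-1$ (Theorem~\ref{th:star}).
\item We determine the best possible number of epochs at every accuracy, up to universal constants (Theorem~\ref{th:finite}).
\item We construct problems on which the cyclic rule is $s-1$ times faster than random CD with any distribution (Theorem~\ref{th:sep}).
\end{itemize}

\section{Lower bound on the local rate}
Rescaling the variables, and the steps accordingly, does not change CD. We measure curvature in a way that has the same invariance.

\begin{definition}[Curvature, exact steps]
Let $M=\nabla^2_{\cS,\cS}f(x^\star)+\diag(g_j''(x_j^\star))_{j\in\cS}$, let $D$ be its diagonal part, and let $R=D^{-1/2}MD^{-1/2}$. The \emph{curvature} of the problem is
\[
\mu=\lambda_{\min}(R)\in(0,1].
\]
The steps are \emph{exact} if $\gamma_j\nabla^2_{j,j}f(x^\star)=1$ for all $j\in\cS$.
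\end{definition}

\textbf{Examples in machine learning.}
For the Lasso, $R$ is the Gram matrix of the selected features, scaled to unit norm. The usual choice $\gamma_j=1/L_j$ is exact whenever $f$ is quadratic, as it is for the Lasso, the elastic net and the dual of the support-vector machine. It is generally not exact for sparse logistic regression.

\begin{theorem}[Lower bound]\label{th:lower}
Suppose
\begin{enumerate}
\item Assumptions \ref{a1}--\ref{a4} hold.
\item Either $s\ge4$, or $s\ge2$ and the steps are exact.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\rho\ \ge\ \rho_s(\mu):=\frac{(1-\mu)^2}{1+(s-2)\mu}.
\end{equation}
Moreover, for every $0<\nu<\rho_s(\mu)$ there are starting points arbitrarily close to $x^\star$, and equal to $x^\star$ outside $\cS$, for which $x^{(k)}\to x^\star$ but $\nu^{-k}\|x^{(k)}-x^\star\|\to\infty$.
\end{theorem}
The full proof is in Appendix~\ref{app:lower}.

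\begin{proof}[Sketch of proof]\leavevmode
\begin{itemize}
\item The Jacobian is similar to $(T+\Id)^{-1}(T-\Id)$, where the symmetric part of $T$ is the inverse of a diagonal rescaling $H$ of $R$. The real parts of the eigenvalues of $T$ are thus majorized by the spectrum of $H^{-1}$.
\item Taking traces already gives $1-\rho\le2s\mu$. To reach the exact value, we also use the triangular structure of an epoch, which determines $\det(T\pm\Id)$.
\item We move the eigenvalues of $H^{-1}$ two at a time, without decreasing the largest, until their sum and the sum of their inverses take extreme values. Majorization controls their product along the way.
\item A scalar inequality then bounds the largest one.\qedhere
\end{itemize}
\end{proof}

\textbf{Comments on Theorem~\ref{th:lower}.}
Since $(1+(s-2)\mu)(1-\mu)^{s-2}\le1$, the bound implies
\begin{equation}\label{eq:simple}
\rho\ge(1-\mu)^s\ge1-s\mu.
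\end{equation}
It holds for every order of the coordinates, and it reduces to Young's value $(1-\mu)^2$ when $s=2$.

Several ingredients are classical. The Cayley form of the iteration matrix appears in textbook proofs of the Ostrowski--Reich theorem. The majorization of real parts is due to \citet{Fan}, and the formula for the determinant of the iteration matrix to \citet{Kahan}. The idea that a skew-symmetric term can equalize eigenvalues, within a limit set by a trace, comes from work on nonreversible diffusions \citep{LNP}. There the skew-symmetric term is free. Here it is dictated by the Hessian, and this halves the gain that the trace would allow.

\section{Sharpness of the bound}
Our examples are Lasso problems. Given an invertible $A\in\bbR^{s\times s}$ and $\lambda>0$, consider
\begin{equation}\label{eq:lasso}
\min_{x\in\bbR^s}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1,\qquad b=A\one+\lambda A^{-\top}\one.
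\end{equation}
Here $\nabla f(x)=A^\top A(x-\one)-\lambda\one$. Hence $x^\star=\one$ is the unique solution, Assumptions \ref{a1}--\ref{a4} hold, and $M=A^\top A$. We run CD with the exact steps $\gamma_j=1/M_{jj}$. The best design turns out to consist of one feature and $s-1$ noisy copies of it.

\begin{theorem}[Extremal problems]\label{th:star}
Let $s\ge2$, $\mu\in(0,1)$ and $r=\rho_s(\mu)$. Let $A$ have columns
\[
A_{:,1}=e_1,\qquad A_{:,j}=\sqrt r\,e_1+\sqrt{1-r}\,e_j\quad(2\le j\le s).
\]
\begin{enumerate}
\item Problem \eqref{eq:lasso} has curvature $\mu$, and its local rate is $r$ for every order of the coordinates.
\item In the natural order and from $x^{(0)}=0$, the support is identified after one epoch, and for $k\ge1$,
\begin{equation}\label{eq:orbit}
x_s^\star-x_s^{(k)}=r^k\sum_{i=0}^{s-2}\binom{k+i-1}{i}(1-r)^i.
\end{equation}
\item Let $s\ge3$, and take any problem satisfying Assumptions \ref{a1}--\ref{a4} with exact steps, support size $s$, curvature $\mu$ and local rate $r$. Then the Jordan form of $J$ consists of the simple eigenvalue $0$ and a single block of size $s-1$ for the eigenvalue $r$.
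\end{enumerate}
\end{theorem}

A large Jordan block delays the asymptotic regime, and the next result measures the delay. Let
\[
k_\varepsilon=\min\{k:\|J^k\|_M\le\varepsilon\}.
\]
For \eqref{eq:lasso}, this is the number of epochs needed to reduce the suboptimality by a factor $\varepsilon^2$ from every point near $x^\star$.

\begin{theorem}[Best number of epochs]\label{th:finite}
Let $s\ge4$, $0<\mu\le1/s$, $0<\varepsilon\le1/2$, and
\[
\bar k=\frac1\mu\Big(1+\frac{\log(1/\varepsilon)}{s}\Big).
\]
Every problem satisfying Assumptions \ref{a1}--\ref{a4} with support size $s$ and curvature $\mu$ has $k_\varepsilon\ge\bar k/6$. The problem of Theorem~\ref{th:star} has $k_\varepsilon\le4\bar k$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:star}.

\begin{proof}[Sketch of proof]\leavevmode
\begin{itemize}
\item In the example, the first update cancels the error along the shared direction. The other $s-1$ errors then evolve by a triangular Toeplitz matrix with diagonal $r$, whose powers are explicit.
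\item The Jordan structure follows from the equality cases in the proof of Theorem~\ref{th:lower}.
\item The squared steps of CD sum to at most the initial energy. From the flattest direction of $R$, halving the error therefore takes $1/(4\mu)$ epochs or more.\qedhere
\end{itemize}
\end{proof}

\textbf{Comments on Theorems~\ref{th:star} and \ref{th:finite}.}
\citet[Theorem~2]{KBGSV} state their $O(\nu^k)$ estimate for $\nu\in[\rho,1)$. The error in \eqref{eq:orbit} has order $k^{s-2}\rho^k$, so the endpoint $\nu=\rho$ has to be excluded, already for a Lasso with three features started at zero. Their estimate for $\nu>\rho$ is unaffected.

\section{Comparison with other algorithms}
Consider \eqref{eq:lasso} near its solution. If random CD picks $j$ with probability $q_j$ and uses steps $\gamma_j\le1/L_j$, each update multiplies the expected error by $\Id-\diag(q_j\gamma_j)M$. As in \citet{GOPV}, we measure its rate per epoch by
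\[
\rho_{\mathrm{rand}}=\rho\big(\Id-\diag(q_j\gamma_j)M\big)^s.
\]
By Jensen's inequality, the worst-case expected distance to $x^\star$ decays no faster. Forward-Backward with a positive diagonal matrix of steps $\Gamma$ has local rate $\rho_{\mathrm{FB}}=\rho(\Id-\Gamma M)$.

For uniform sampling and exact steps, $\rho_{\mathrm{rand}}=(1-\mu/s)^s\le e^{-\mu}$. For $\mu<1$, \eqref{eq:simple} then bounds the gain of the cyclic rule:
\begin{equation}\label{eq:gain}
\frac{\log\rho}{\log\rho_{\mathrm{rand}}}\le\frac{s}{1-\mu}.
\end{equation}
On the problems of Theorem~\ref{th:star}, this ratio tends to $s$ as $\mu\to0$. Those problems have one distinguished feature, so the gain might be blamed on the choice of uniform sampling. The next construction rules this out.

\begin{theorem}[Gain over every distribution]\label{th:sep}
Let $s$ be an odd prime, and let $\chi_j\in\{0,\pm1\}$ be the Legendre symbol of $j$ modulo $s$. For $\delta\in(0,1)$, consider \eqref{eq:lasso} with $A=M^{1/2}$ and
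\[
M=\one\one^\top+\delta\Big(\Id-\frac1s\chi\chi^\top\Big).
\]
As $\delta\to0$, the curvature is $\delta/s+o(\delta)$ and cyclic CD has local rate $\rho=1-\delta+o(\delta)$. For all probabilities and steps as above,
\[
\rho_{\mathrm{rand}}\ge1-\frac{\delta}{s-1},\qquad
\rho_{\mathrm{FB}}\ge1-\frac{2\delta}{s(s-1)}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:sep}.

\begin{proof}[Sketch of proof]\leavevmode
\begin{itemize}
\item To first order in $\delta$, the spectrum of the cyclic rule depends on $\chi$ only through the moduli of its Fourier coefficients. At nonzero frequencies these are all equal, as they are for a vector supported on one coordinate.
\item The flat direction $\chi$ is spread evenly over $s-1$ coordinates, so no distribution can concentrate on it.\qedhere
\end{itemize}
\end{proof}

\textbf{Limits.}
For $s\le3$ with inexact steps, we only obtain $\rho\ge\rho_4(\mu)$, by adding decoupled coordinates. Over-relaxed steps are not covered. By Theorem~\ref{th:finite}, the order $\mu^{-1}\log(1/\varepsilon)$ can be improved by a factor of order $s$ only when $\log(1/\varepsilon)$ is itself at least of order $s$. Our examples therefore mark the limit of the local theory, and are not offered as an explanation of the behavior of CD on real data.

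\medskip
\textbf{Conclusion and future work.}
The smallest local rate of cyclic CD with support size $s\ge4$ and curvature $\mu$ is exactly $\rho_s(\mu)$. Together with the result of \citet{SY}, this settles both extremes of the comparison with uniform sampling as $\mu\to0$: the cyclic rule can lose a factor of order $s^2$, and it can gain a factor $s$. It would be natural to look for the analogue of \eqref{eq:main} for blocks, and for over-relaxed steps.

\appendix

\section{Proof of the lower bound (Theorem~\ref{th:lower})}\label{app:lower}
We first reduce the theorem to a statement about two lists of positive numbers. Write $R=\Id+\RL+\RL^\top$, with $\RL$ strictly lower triangular.

\begin{lemma}\label{lem:jac}
Let $\omega_j=\gamma_jM_{jj}/(1+\gamma_jg_j''(x_j^\star))$ and $\Omega=\diag(\omega_j)$. Then $0<\omega_j\le1$, with equality for exact steps, and
\[
G:=D^{1/2}JD^{-1/2}=\Id-(\Omega^{-1}+\RL)^{-1}R.
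\]
\end{lemma}
\begin{proof}
The bounds on $\omega_j$ follow from $0<\nabla^2_{j,j}f(x^\star)\le L_j\le1/\gamma_j$. Near $x_j^\star-\gamma_j\nabla_jf(x^\star)$, the map $\prox_{\gamma_jg_j}$ is constant if $j\notin\cS$, by Assumption~\ref{a2}. If $j\in\cS$, it is the local inverse of $x\mapsto x+\gamma_jg_j'(x)$, and its derivative at that point is $1/(1+\gamma_jg_j''(x_j^\star))$ \citep[see][Appendix~B]{KBGSV}. In the variable $u=D^{1/2}(x_\cS-x_\cS^\star)$, the linearization of \eqref{eq:cd} is therefore
\begin{equation}\label{eq:lin}
u_j\leftarrow u_j-\omega_j(Ru)_j.
\end{equation}
An epoch $u\mapsto u'$ satisfies $\Omega^{-1}(u'-u)=-Ru-\RL(u'-u)$, which is the claim.
\end{proof}

\begin{definition}
Let $\tau\ge1$. A pair of increasingly sorted vectors $\alpha,\beta\in(0,\infty)^s$ is \emph{$\tau$-admissible} if
\begin{enumerate}
\item[(a)] $\alpha\prec\beta$ and $\alpha_s\le\tau$;
\item[(b)] $\eta:=\frac1s\sum_i1/\beta_i\le1$;
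\item[(c)] $\prod_i(1+\alpha_i)\le(1+\eta)^s\prod_i\beta_i$.
\end{enumerate}
It is \emph{anchored} if $\alpha_1=1$ or $\alpha_2\le1$.
\end{definition}
Every admissible pair has $\beta_s\ge1$. An anchored one also has $\beta_1\le\alpha_1\le1$.

\begin{lemma}\label{lem:reduce}
Let $\tau=(1+\rho)/(1-\rho)$. There is a $\tau$-admissible pair with $\beta_s\ge1/\mu$ which either is anchored or satisfies $1<\alpha_1\le1/\eta$. For exact steps, it is anchored and $\eta=1$.
\end{lemma}
\begin{proof}
Put $h_j=\omega_j/(2-\omega_j)\in(0,1]$ and $E=\diag(\sqrt{h_j})$, and define
\[
H=ERE,\qquad K=E(\RL-\RL^\top)E,\qquad T=H^{-1/2}(\Id+K)H^{-1/2}.
\]
Since $2E(\Omega^{-1}+\RL)E=\Id+K+H$, we have
\[
E^{-1}GE=(\Id+K+H)^{-1}(\Id+K-H),
\]
and this matrix is similar to $(T+\Id)^{-1}(T-\Id)$. Let $t_1,\dots,t_s$ be the eigenvalues of $T$, sorted by their real parts $\alpha_i$. The eigenvalues of $J$ are then $z_i=(t_i-1)/(t_i+1)$.

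Let $\beta$ be the spectrum of $H^{-1}$. As $h_j\le1$, we have $1/\beta_s=\lambda_{\min}(H)\le\mu$ and $\eta=\frac1s\tr H=\frac1s\sum h_j\le1$. This proves (b).

The symmetric part of $T$ is $H^{-1}$. In a unitary basis that triangularizes $T$, the diagonal of $H^{-1}$ thus consists of the $\alpha_i$. Hence $\alpha_i>0$, $|z_i|<1$ and $\alpha\prec\beta$. Moreover,
\begin{equation}\label{eq:ttau}
\alpha_i\le|t_i|=\frac{|1+z_i|}{|1-z_i|}\le\tau,
\end{equation}
which proves (a).

The matrices $\Id+K\pm H$ are triangular with diagonal entries $1\pm h_j$. Therefore
\begin{equation}\label{eq:dets}
\prod_i(t_i\pm1)=\det(T\pm\Id)=\prod_i\beta_i\prod_j(1\pm h_j).
\end{equation}
With the plus sign, $1+\alpha_i\le|1+t_i|$ and the inequality of arithmetic and geometric means give (c).

Suppose that $\alpha_1<1<\alpha_2$. Since $T$ is real, $t_1$ is then real, and $\prod_{i\ge2}(t_i-1)>0$. Thus $\prod_i(t_i-1)<0$, which contradicts \eqref{eq:dets}. So the pair is anchored whenever $\alpha_1\le1$. For exact steps, all $h_j$ equal $1$. Then $\eta=1$, and some $t_i$ equals $1$ by \eqref{eq:dets}, so $\alpha_1\le1$.

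Finally suppose that $\alpha_1>1$. Then $|z_i|\ge\frac{\alpha_i-1}{\alpha_i+1}\ge\frac{\alpha_1-1}{\alpha_1+1}>0$, so all $h_j<1$. By \eqref{eq:dets} and the concavity of $h\mapsto\log\frac{1-h}{1+h}$ on $[0,1)$,
\[
\Big(\frac{\alpha_1-1}{\alpha_1+1}\Big)^s\le\prod_i|z_i|=\prod_j\frac{1-h_j}{1+h_j}\le\Big(\frac{1-\eta}{1+\eta}\Big)^s.
\]
This gives $\alpha_1\eta\le1$.
\end{proof}

The next lemmas bring the pair to a normal form. Lemmas~\ref{lem:scale} and \ref{lem:eta} are needed only for inexact steps.

\begin{lemma}\label{lem:scale}
Let $(\alpha,\beta)$ be $\tau$-admissible, with $\theta:=\alpha_1\in(1,1/\eta]$. Then $(\alpha/\theta,\beta/\theta)$ is $(\tau/\theta)$-admissible and anchored.
\end{lemma}
\begin{proof}
Only (c) needs an argument. For $x\ge1$, majorization and then Jensen's inequality, applied to the numbers $1/\beta_i$, give
\[
\sum_i\frac1{x+\alpha_i}\le\sum_i\frac1{x+\beta_i}=\sum_i\frac{1/\beta_i}{1+x/\beta_i}\le\frac{s\eta}{1+x\eta}.
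\]
So $(1+x\eta)^{-s}\prod_i(x+\alpha_i)$ is nonincreasing in $x$. Comparing $x=\theta$ with $x=1$ yields $\prod_i(\theta+\alpha_i)\le(1+\theta\eta)^s\prod_i\beta_i$. It remains to divide by $\theta^s$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $0<x\le y$ and $d\ge0$. Each of the following can be achieved with some $0<x'\le x$ and $y'\ge y$.
\begin{enumerate}
\item[(i)] The sum increases by $d$, the sum of the inverses is unchanged, and the product is multiplied by $1+d/(x+y)$.
\item[(ii)] The sum is unchanged, the sum of the inverses increases by $d$, and the product is divided by $1+d/(1/x+1/y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $y'$ grow from $y$ to infinity, and define $x'$ by $1/x'+1/y'=1/x+1/y$. By continuity, $x'+y'$ reaches $x+y+d$. The product of two numbers is their sum divided by the sum of their inverses, which gives the factor. For (ii), apply (i) to $(1/y,1/x)$.
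\end{proof}

\begin{lemma}\label{lem:eta}
Let $s\ge4$, and let $(\alpha,\beta)$ be $\tau$-admissible and anchored. There is a $\tau$-admissible pair $(\alpha,\beta')$ with $\sum_i1/\beta_i'=s$ and $\beta_s'\ge\beta_s$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:move}(ii) to $(\beta_1,\beta_2)$ with $d=s(1-\eta)$, and sort the result. All the claims are clear except (c). Let $\sigma=1/\beta_1+1/\beta_2$. Since $(1+\eta)^s\le2^se^{-d/2}$, it is enough to prove that $1+d/\sigma\le e^{d/2}$. By the power series of the exponential, this follows from
\begin{equation}\label{eq:sigma}
\frac\sigma2\Big(1+\frac d4+\frac{d^2}{24}\Big)\ge1.
\end{equation}
We have $1/\beta_1\ge1$ and $1/\beta_2\ge(s-d-1/\beta_1)/(s-1)$. Hence $\sigma\ge1$ and $\sigma\ge2-d/(s-1)\ge2-d/3$. If $d\ge3$, the left side of \eqref{eq:sigma} is at least $17/16$. If $d\le3$, it is at least
\[
\Big(1-\frac d6\Big)\Big(1+\frac d4+\frac{d^2}{24}\Big)=1+\frac d{12}\Big(1-\frac{d^2}{12}\Big)\ge1.\qedhere
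\]
\end{proof}

The following lemma is the main step. It eliminates $\alpha$.

\begin{lemma}\label{lem:fill}
Let $s\ge2$, and let $(\alpha,\beta)$ be $\tau$-admissible and anchored, with $\eta=1$. There is $\beta'\in(0,\infty)^s$, not necessarily sorted, such that $\beta_s'\ge\beta_s$ and
\begin{equation}\label{eq:three}
\sum_i\beta_i'=1+(s-1)\tau,\qquad\sum_i\frac1{\beta_i'}=s,\qquad\prod_i\beta_i'\ge\Big(\frac{1+\tau}2\Big)^{s-1}.
\end{equation}
\end{lemma}
\begin{proof}
In this proof $j$ ranges over $2,\dots,s$. Put
\[
v_2=\alpha_1+\alpha_2,\qquad v_j=1+\alpha_j\ \ (j\ge3),\qquad w_j=\beta_1+\beta_j.
\]
Both lists are nondecreasing, and $v_j\le1+\tau$. The pair is anchored, so $(1-\alpha_1)(1-\alpha_2)\ge0$, that is, $(1+\alpha_1)(1+\alpha_2)\ge2v_2$. Thus (c) gives
\begin{equation}\label{eq:prodv}
\prod_{i=1}^s\beta_i\ge\prod_j\frac{v_j}2.
\end{equation}
By (a) and $\beta_1\le1$, for $2\le m\le s$,
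\[
\sum_{j=2}^mw_j=\sum_{i=1}^m\beta_i+(m-2)\beta_1\le\sum_{i=1}^m\alpha_i+(m-2)=\sum_{j=2}^mv_j.
\]
Let $V(x)=\sum_j(x-v_j)_+$ and $W(x)=\sum_j(x-w_j)_+$. We have $V(x)=\max_{1\le m\le s}\sum_{j=2}^m(x-v_j)$, and likewise for $W$, so $V\le W$. Both functions are continuous, unbounded, and strictly increasing where they are positive. Their inverses on $(0,\infty)$ therefore satisfy $W^{-1}\le V^{-1}$. Set
\[
\Delta=V(1+\tau)=1+(s-1)\tau-\sum_i\beta_i.
\]
If $\Delta=0$, all $v_j$ equal $1+\tau$, and we take $\beta'=\beta$. Otherwise let $\xi=W^{-1}(\Delta)$ and $d_j=(\xi-w_j)_+$, so that $\sum_jd_j=\Delta$. The substitutions $u=W(x)$ and $u=V(x)$ give
\begin{equation}\label{eq:water}
\begin{split}
\sum_j\log\Big(1+\frac{d_j}{w_j}\Big)&=\int_{w_2}^\xi\frac{W'(x)}x\,dx=\int_0^\Delta\frac{du}{W^{-1}(u)}\\
&\ge\int_0^\Delta\frac{du}{V^{-1}(u)}=\sum_j\log\frac{1+\tau}{v_j}.
\end{split}
\end{equation}
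For $j=2,\dots,s$ in turn, apply Lemma~\ref{lem:move}(i) with $d=d_j$ to the current first entry and to $\beta_j$. The first entry never increases, so step $j$ multiplies the product by at least $1+d_j/w_j$. Overall, the sum increases by $\Delta$, the sum of the inverses is unchanged, and the last entry does not decrease. The bound on the product follows from \eqref{eq:prodv} and \eqref{eq:water}.
\end{proof}

The function $\rho_s$ is a decreasing bijection from $(0,1]$ onto $[0,1)$. Hence
\[
\tau_s(m):=\frac{1+\rho_s(m)}{1-\rho_s(m)}=\frac{2+(s-4)m+m^2}{m(s-m)}
\]
is a decreasing bijection from $(0,1]$ onto $[1,\infty)$. For $m\in(0,1)$, put $r=\rho_s(m)$ and $\ell=1-r$. Then $m$ is a root of
\begin{equation}\label{eq:quad}
X^2-\big(2+(s-2)r\big)X+\ell.
\end{equation}
This polynomial equals $-(s-1)r$ at $X=1$ and $-(s-1)r\ell$ at $X=\ell$. Its other root $\Lambda=\ell/m$ therefore satisfies $m<\ell<1<\Lambda$.

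\begin{lemma}\label{lem:moment}
If $\beta'\in(0,\infty)^s$ satisfies \eqref{eq:three} with $\tau=\tau_s(m)$, then $\beta_s'\le1/m$.
\end{lemma}
\begin{proof}
If $m=1$, then $\sum_i(\beta_i'+1/\beta_i')=2s$, so all $\beta_i'$ equal $1$. Let $m<1$ and $y_i=\ell\beta_i'$. As $\ell=2/(1+\tau)$, the relations \eqref{eq:three} become
\[
\sum_iy_i=m+\Lambda+s-2,\qquad\sum_i\frac1{y_i}=\frac1m+\frac1\Lambda+s-2,\qquad\prod_iy_i\ge m\Lambda.
\]
With $U(y)=(y-1)^2/y$ and $\varphi(y)=y-1-\log y$, they give
\begin{equation}\label{eq:Uphi}
\sum_iU(y_i)=U(m)+U(\Lambda),\qquad\sum_i\varphi(y_i)\le\varphi(m)+\varphi(\Lambda).
\end{equation}
Direct integration shows that $\varphi=\kappa U$, where
\[
\kappa(y)=\int_0^1\frac{uy}{1-u+uy}\,du
\]
is strictly increasing. The function $F=\varphi-\kappa(m)U=(\kappa-\kappa(m))U$ is thus nonnegative on $[m,\infty)$, vanishes only at $m$ and $1$, and is strictly increasing on $[1,\infty)$. By \eqref{eq:Uphi},
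\begin{equation}\label{eq:F}
\sum_iF(y_i)\le F(\Lambda).
\end{equation}
Suppose that $y_s\ge\Lambda$. The first relation in \eqref{eq:Uphi} gives $U(y_i)\le U(m)$ for $i<s$. As $U$ is strictly decreasing on $(0,1]$, we get $y_i\ge m$, and so $F(y_i)\ge0$. Then \eqref{eq:F} forces $y_s=\Lambda$. In all cases $y_s\le\Lambda=\ell/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemmas \ref{lem:eta}--\ref{lem:moment}, an anchored $\tau$-admissible pair satisfies $\tau\ge\tau_s(1/\beta_s)$, provided that $s\ge4$ or $\eta=1$.

Take the pair of Lemma~\ref{lem:reduce}. If it is anchored, this inequality applies. If it is not, the steps are inexact, so $s\ge4$, and Lemma~\ref{lem:scale} gives $\tau\ge\theta\,\tau_s(\theta/\beta_s)$. For $s\ge4$, the function $m\tau_s(m)=(2+(s-4)m+m^2)/(s-m)$ is increasing on $(0,1]$, so again $\tau\ge\tau_s(1/\beta_s)$. Since $1/\beta_s\le\mu$, we obtain $\tau\ge\tau_s(\mu)$, which is \eqref{eq:main}.

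The last assertion follows from a standard invariant cone argument. Let $0<\nu<\rho$. Near $x^\star$, an epoch leaves the coordinates outside $\cS$ at their optimal values, and maps the error $v\in\bbR^s$ to $v'=Jv+o(\|v\|)$. Write $v=v_1+v_2$, where $v_1$ lies in the real invariant subspace associated with the eigenvalues of modulus $\rho$, and $v_2$ in the one associated with the others. For small $\delta>0$, with $\nu<\rho-2\delta$ and $\rho+2\delta<1$, there are norms on these subspaces such that
\[
(\rho-\delta)|v_1|\le|Jv_1|\le(\rho+\delta)|v_1|,\qquad|Jv_2|\le(\rho-3\delta)|v_2|.
\]
Put $|v|=\max(|v_1|,|v_2|)$, and take a ball around $0$ on which $|v'-Jv|\le\delta|v|$. On this ball $|v'|\le(\rho+2\delta)|v|$, so the iterates stay in it and converge. If $|v_2|\le|v_1|$, then $|v_1'|\ge(\rho-2\delta)|v|\ge|v_2'|$. By induction, every nonzero starting error in the ball with $|v_2|\le|v_1|$ satisfies $|v^{(k)}|\ge(\rho-2\delta)^k|v^{(0)}|$.
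\end{proof}

\section{Proofs of sharpness (Theorems~\ref{th:star} and \ref{th:finite})}\label{app:star}
Let $c=\sqrt r$ and $\ell=1-r$. The columns of the design of Theorem~\ref{th:star} have unit norm, so $M=R$ and $J=G$. Writing $\tilde u=(u_2,\dots,u_s)$, we have
\begin{equation}\label{eq:energy}
\|u\|_R^2=\Big(u_1+c\sum_{j\ge2}u_j\Big)^2+\ell\|\tilde u\|^2.
\end{equation}
Let $N$ be the square matrix of size $s-1$ with ones on the first subdiagonal and zeros elsewhere.

\begin{lemma}\label{lem:toeplitz}
For this design, $u'=Gu$ is given by $u_1'=-c\sum_{j\ge2}u_j$ and $\tilde u'=\tilde G\tilde u$, where $\tilde G=r(\Id-\ell N)^{-1}$. For $k\ge1$,
\begin{equation}\label{eq:power}
\tilde G^k=r^k\sum_{i=0}^{s-2}\binom{k+i-1}{i}\ell^iN^i.
\end{equation}
\end{lemma}
\begin{proof}
Let $a_j$ be the value of the bracket in \eqref{eq:energy} after update $j$. The first update gives the stated $u_1'$, and $a_1=0$. For $j\ge2$, \eqref{eq:lin} reads
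\[
u_j'=ru_j-ca_{j-1},\qquad a_j=a_{j-1}+c(u_j'-u_j)=\ell(a_{j-1}-cu_j).
\]
By induction, $a_j=-c\sum_{i=2}^j\ell^{j-i+1}u_i$ and $u_j'=r\sum_{i=2}^j\ell^{j-i}u_i$. The binomial series and $N^{s-1}=0$ give \eqref{eq:power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}]
\textbf{Part 1.} By \eqref{eq:energy}, $R-\ell\,\Id$ has rank at most two, so $s-2$ eigenvalues of $R$ equal $\ell$. Since $\tr R=s$ and $\det R=(\det A)^2=\ell^{s-1}$, the other two are the roots of \eqref{eq:quad} with $m=\mu$. Hence $\lambda_{\min}(R)=\mu$.

By Lemma~\ref{lem:toeplitz}, the eigenvalues of $G$ are $0$ and $r$. A cyclic shift of the order does not change the spectrum of the product of the updates, and $R$ is invariant under permutations of $2,\dots,s$. All orders therefore have the same rate.

\textbf{Part 2.} Put $u=x-\one$. Update $j$ soft-thresholds $x_j-(Ru)_j+\lambda$ at level $\lambda$. It coincides with \eqref{eq:lin} whenever the latter produces a value $u_j>-1$. Starting from $u^{(0)}=-\one$, the linear iteration gives, for $j\ge2$ and $k\ge1$,
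\[
u_j^{(k)}=-r^k\sum_{i=0}^{j-2}\binom{k+i-1}{i}\ell^i\in(-1,0),
\]
because the full series sums to $r^{-k}$. It also gives $u_1^{(k)}>0$. So the two iterations coincide, and all coordinates of $x^{(k)}$ are positive for $k\ge1$. The case $j=s$ is \eqref{eq:orbit}.

\textbf{Part 3.} We follow Appendix~\ref{app:lower}, where now $H=R$, $m=\mu$ and $\beta_s=1/\mu$, and Lemma~\ref{lem:fill} applies directly to the pair of Lemma~\ref{lem:reduce}. In the proof of Lemma~\ref{lem:moment} we have $y_s\ge\ell/\mu=\Lambda$. Hence \eqref{eq:F} is an equality, and $y_i\in\{m,1\}$ for $i<s$. It follows that the product bound in \eqref{eq:three} is an equality, and that
\begin{equation}\label{eq:small}
\beta_i'\le1/\ell<\tau\qquad(i<s).
\end{equation}
Suppose that $\Delta>0$ in Lemma~\ref{lem:fill}. Then \eqref{eq:water} is an equality, so $W^{-1}=V^{-1}$ on $(0,\Delta]$, and $\xi=1+\tau$. After the step $j=2$, the first two entries sum to $1+\tau$, and the first is at most $1$. Thus $\beta_2'\ge\tau$, which contradicts \eqref{eq:small} since $s\ge3$.

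Therefore $\Delta=0$, $\beta'=\beta$ and $\alpha=(1,\tau,\dots,\tau)$. By \eqref{eq:ttau}, the eigenvalues of $T$ are $1,\tau,\dots,\tau$. On $\ker(T-\tau\Id)$ we have $v^\top H^{-1}v=v^\top Tv=\tau\|v\|^2$. If this kernel had dimension at least two, the min-max principle would give $\beta_{s-1}\ge\tau$, against \eqref{eq:small}. So $T$ has a single Jordan block for $\tau$, and $J$ has a single block for $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Note that $\|J^k\|_M=\|G^k\|_R$.

\textbf{Lower bound.} We use the Pythagorean accounting that is usual for products of projections \citep[see, e.g.,][]{GM}. If \eqref{eq:lin} changes $u_j$ by $d$, then $\|u\|_R^2$ decreases by $(2/\omega_j-1)d^2\ge d^2$. Let $u$ be a unit eigenvector of $R$ for $\mu$. Then $\sum_{i\ge0}\|G^{i+1}u-G^iu\|^2\le\mu$, so $\|G^ku-u\|\le\sqrt{k\mu}$ by the Cauchy--Schwarz inequality. Hence
\[
\|G^ku\|_R\ge\sqrt\mu\,\|G^ku\|\ge(1-\sqrt{k\mu})\,\|u\|_R,
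\]
which gives $1/\mu\le4k_\varepsilon$. By \eqref{eq:simple}, we also have $\|G^k\|_R\ge\rho^k\ge e^{-2s\mu k}$, which gives $\log(1/\varepsilon)/(s\mu)\le2k_\varepsilon$. Adding the two bounds yields $\bar k\le6k_\varepsilon$.

\textbf{Upper bound.} The first update of an epoch brings \eqref{eq:energy} to $\ell\|\tilde u\|^2$, and the later ones do not increase it. So
\[
\|G^{k+1}u\|_R\le\sqrt\ell\,\|\tilde G^k\tilde u\|\le\|\tilde G^k\|\,\|u\|_R.
\]
We have $\ell/r=\mu(s-\mu)/(1-\mu)^2\ge s\mu$. By \eqref{eq:power} and $s\mu\le1$,
\[
\|\tilde G^k\|\le2^{s-2}r^k\sum_{i\ge0}\binom{k+i-1}{i}\Big(\frac\ell2\Big)^i=2^{s-2}\Big(1+\frac{\ell}{2r}\Big)^{-k}\le e^{s-ks\mu/3}.
\]
This is at most $\varepsilon$ when $k\ge3\bar k$. Since $\bar k\ge4$, we conclude that $k_\varepsilon\le3\bar k+2\le4\bar k$.
\end{proof}

\section{Proof of the comparison (Theorem~\ref{th:sep})}\label{app:sep}
Let $\zeta=e^{2\pi\mathrm i/s}$. We use the following properties of the Legendre symbol \citep[Chapters 5 and 6]{IR}: it is orthogonal to $\one$, it has exactly $s-1$ nonzero entries, and the Gauss sums satisfy
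\begin{equation}\label{eq:gauss}
\Big|\sum_{j=1}^s\chi_j\zeta^{jm}\Big|=\sqrt s\qquad(1\le m\le s-1).
\end{equation}
Let $\Pi$ be the orthogonal projector onto $\one^\perp$, and let $B_0$ be the lower triangular matrix of ones.

\begin{lemma}\label{lem:fourier}
The matrix $Q=(\Pi+\chi\chi^\top)B_0$ has the eigenvalue $0$ once and the eigenvalue $1$ with multiplicity $s-1$.
\end{lemma}
\begin{proof}
The range of $Q$ lies in $\one^\perp$, so it suffices to study its restriction to that subspace. Let $Z$ be the cyclic shift, $(Zv)_j=v_{j-1}$ with indices modulo $s$. For $v\perp\one$, the last entry of $B_0v$ vanishes, so $(\Id-Z)\Pi B_0v=(\Id-Z)B_0v=v$. On $\one^\perp$ we thus have $Q=(\Id+\chi\chi^\top)(\Id-Z)^{-1}$. Its eigenvalues are the roots of
\[
P(t)=\det\nolimits_{\one^\perp}\big(\Id-t(\Id-Z)+\chi\chi^\top\big).
\]
In the orthonormal Fourier basis of $\one^\perp$, the matrix $\Id-t(\Id-Z)$ is diagonal, with entries $a_m=1-t+t\zeta^m$ for $1\le m\le s-1$. By \eqref{eq:gauss}, all coordinates of $\chi$ in this basis have modulus one. With $a_0=1$, the formula for the determinant of a rank-one update gives
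\[
P(t)=\sum_{m=0}^{s-1}\ \prod_{\substack{0\le n\le s-1\\ n\ne m}}a_n=\frac{d}{dX}\prod_{m=0}^{s-1}(X+t\zeta^m)\Big|_{X=1-t}.
\]
The last product equals $X^s+t^s$, so $P(t)=s(1-t)^{s-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
The matrix $M$ has eigenvalue $s+\delta$ on $\one$, $\delta/s$ on $\chi$, and $\delta$ on their orthogonal complement. Its diagonal entries lie in $[1,1+\delta]$. Hence $\mu=\delta/s+o(\delta)$, and $\delta M^{-1}\to\Pi+\chi\chi^\top$ as $\delta\to0$.

\textbf{Cyclic rule.} Let $B$ be the lower triangular part of $M$, diagonal included. Then $J=\Id-B^{-1}M$ and $B\to B_0$, so
\[
\delta(\Id-J)^{-1}=\delta M^{-1}B\longrightarrow Q.
\]
One eigenvalue of $J$ is $0$, because $Je_1=0$, and it accounts for the eigenvalue $0$ of $Q$. By Lemma~\ref{lem:fourier} and the continuity of the spectrum, each of the other eigenvalues $z$ satisfies $\delta/(1-z)\to1$. Thus $\rho=1-\delta+o(\delta)$.

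\textbf{Other algorithms.} Let $\Gamma\succ0$ be diagonal. By the Cauchy--Schwarz inequality, $\chi^\top\Gamma^{-1}\chi\ge(s-1)^2/\tr\Gamma$. The eigenvalues of $\Gamma M$ are real and positive, and
\[
\lambda_{\min}(\Gamma M)\le\frac{\chi^\top M\chi}{\chi^\top\Gamma^{-1}\chi}\le\frac{\delta\tr\Gamma}{s(s-1)}.
\]
By continuity, the resulting bound also holds for diagonal $\Gamma\succeq0$. For random CD, $\Gamma=\diag(q_j\gamma_j)$ has trace at most one, because $L_j=M_{jj}\ge1$. Hence
\[
\rho_{\mathrm{rand}}\ge\Big(1-\frac{\delta}{s(s-1)}\Big)^s\ge1-\frac\delta{s-1}.
\]
For Forward-Backward, the same bound on $\lambda_{\min}(\Gamma M)$ gives the claim when $\tr\Gamma\le2$. When $\tr\Gamma>2$, the inequality $M\succeq\one\one^\top$ gives $\lambda_{\max}(\Gamma M)\ge\tr\Gamma>2$, so $\rho_{\mathrm{FB}}>1$.
\end{proof}

\end{document}
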